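\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Generalized \& Accelerated Sampling Kaczmarz Motzkin Methods:\\
A Short Convergence Proof by Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \textit{Generalized} and the \textit{Probably Accelerated Sampling Kaczmarz Motzkin} methods (GSKM and PASKM) of Morshed, Islam and Noor-E-Alam are randomized projection methods for $Ax\le b$. Their linear convergence was proved by separate arguments for GSKM with positive mixing parameter, GSKM with negative mixing parameter, and PASKM. We obtain all three from one inequality for averages of projection steps, proved by expanding a square and applying the triangle inequality. The order statistics, matrix expectations and Jordan decompositions of the original analysis are not needed. We keep the full parameter ranges and obtain the same or better constants, once three misprints in the original statements are corrected. The argument also upgrades the bound for negative parameters from mean to mean square, and shows that PASKM converges without two of its three hypotheses. A short separate proof covers the remaining linear rate theorem, which concerns a special tuning of PASKM.
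\end{abstract}

\section{Introduction}

The \textit{Linear Feasibility} (LF) problem asks for a point $x\in\R^n$ with
\begin{equation}\label{eq:lf}
Ax\le b,\qquad A\in\R^{m\times n},\quad b\in\R^m .
\end{equation}
Projection methods correct one violated constraint at a time, which makes them attractive when $m$ is large. We first recall the methods and the proof ideas on which this note builds.

\paragraph{Randomized Kaczmarz (RK) and Motzkin Method (MM)}
RK projects onto a randomly chosen constraint. Its linear rate is due to Strohmer and Vershynin \cite{SV} for equations and to Leventhal and Lewis \cite{LL} for inequalities. MM \cite{Agmon,MS} projects onto the most violated constraint.

\paragraph{Sampling Kaczmarz Motzkin (SKM)}
De Loera \textit{et al.}\ \cite{DHN} interpolated between RK and MM by taking the most violated constraint in a random sample. Their analysis sorts the residuals and counts how often each is selected. For equations, Haddock and Ma \cite{HM} instead compared the largest squared residual in the sample with the sum over the sample. We use that comparison in Lemma~\ref{lem:sample}.

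\paragraph{Methods with memory}
Morshed, Islam and Noor-E-Alam \cite{MIN} introduced GSKM, which mixes the last two SKM steps with weights $1-\xi$ and $\xi$, and the Nesterov type method PASKM. Their main result is the linear convergence of GSKM, stated as Theorem~3.14 for $\xi\ge0$ and Theorem~3.15 for $\xi\le0$. Theorems~3.22 and~3.23 are its counterparts for PASKM.\footnote{All numbers refer to the arXiv version of \cite{MIN} dated December 2020.} The proofs extend a recurrence lemma of Loizou and Richt\'arik \cite{LR}, and the same tools were later used for heavy ball momentum \cite{MN}. We know of no other proof of these theorems. For deterministic fixed point iterations, Combettes and Glaudin \cite{CG} treat averaging and inertia in one framework. Maul\'en \textit{et al.}\ \cite{MFP} prove linear rates for inertial iterations of quasi-contractions, which have a unique fixed point.

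\paragraph{Averages of elementary steps}
To control a convex functional along a time stepping scheme, Shu and Osher \cite{SO} wrote the scheme as a convex combination of Euler steps. Hundsdorfer \textit{et al.}\ \cite{HRS} removed negative coefficients from multistep schemes by substituting earlier steps. It is also well known that Nesterov's method is a multistep scheme \cite{SRBA}, and that its auxiliary update can be written as an average involving a long gradient step \cite{AST}.

In this note, we apply these ideas to the root mean square distance from the feasible region. Section~\ref{sec:prelim} defines the methods and explains what is simplified. Section~\ref{sec:main} states the results and matches them with those of \cite{MIN}, and Section~\ref{sec:concl} concludes. The proofs are in three short appendices. The only result we import is Hoffman's classical error bound, which defines the constant in the rates.

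\section{Preliminaries \& Contributions}\label{sec:prelim}

\subsection{Notation}
The rows of $A$ are $a_i^T$, the feasible region is $P=\{x: Ax\le b\}$, and $\PP$ is the Euclidean projection onto $P$. We write $d(x)=\|x-\PP(x)\|$ and $d_0=d(x_0)$, where $x_0$ is the starting point. For a random point $X$ we put
\[
N(X)=\big(\E[d(X)^2]\big)^{1/2}.
\]
All iterates take finitely many values, so their moments are finite. Inequalities between vectors are entrywise.

\subsection{Assumptions}
As in \cite{MIN}, $P\neq\emptyset$ and $\|a_i\|=1$ for all $i$. The sample size $\beta\in\{1,\dots,m\}$ and the projection parameter $\delta\in(0,2)$ are fixed, and $\eta=\delta(2-\delta)$.

\subsection{Sampling Kaczmarz Motzkin}
A \emph{sample} $\tau$ is a uniformly random subset of $\{1,\dots,m\}$ of size $\beta$. Given $x$, let $e_i=(a_i^Tx-b_i)^+$, and let $i^*$ maximize $e_i$ over $\tau$, with ties broken by a fixed rule. Define
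\[
g(x,\tau)=e_{i^*}a_{i^*},\qquad
f(x)=\tfrac12\E\|g(x,\tau)\|^2=\tfrac12\E\Big[\max_{i\in\tau}e_i^2\Big].
\]
The SKM step is $x\mapsto x-\delta g(x,\tau)$. The function $f$ is convex, being an average of maxima of convex functions.

\subsection{The GSKM and PASKM Methods}
Both methods draw a fresh independent sample $\tau_k$ in iteration $k$. \textbf{GSKM} starts with $x_1=x_0$ and computes, for $k\ge1$,
\begin{equation}\label{eq:gskm}
g_k=g(x_k,\tau_k),\qquad z_k=x_k-\delta g_k,\qquad x_{k+1}=(1-\xi)z_k+\xi z_{k-1}.
\end{equation}
Here $z_0=z_1$, as in \cite{MIN}. Accordingly we set $\tau_0=\tau_1$ and $g_0=g_1$ for this method.

\textbf{PASKM} has parameters $\alpha,\omega\in[0,1]$ and a step size $\gamma\ge0$. It starts with $v_0=x_0$ and computes, for $k\ge0$,
\begin{equation}\label{eq:paskm}
\begin{aligned}
y_k&=\alpha v_k+(1-\alpha)x_k, &\qquad g_k&=g(y_k,\tau_k),\\
x_{k+1}&=y_k-\delta g_k, & v_{k+1}&=\omega v_k+(1-\omega)y_k-\gamma g_k .
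\end{aligned}
\end{equation}
Subtracting the last two equations gives
\begin{equation}\label{eq:gap}
v_{k+1}-x_{k+1}=\omega(1-\alpha)(v_k-x_k)-(\gamma-\delta)g_k .
\end{equation}

\subsection{Contributions}
Our proof rests on Table~\ref{tab:avg}. Each new point is a \emph{convex} combination of earlier points, minus nonnegative multiples of their SKM directions. This is so even when the method extrapolates. Lemma~\ref{lem:avg} bounds $N$ at every point of this form, so the error recursions can be read off from the coefficients.

\begin{table}[ht]
\centering
\caption{The three iterations in a common form.}\label{tab:avg}
\smallskip
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|}
\hline
GSKM, $\xi\ge0$ & $x_{k+1}=(1-\xi)(x_k-\delta g_k)+\xi(x_{k-1}-\delta g_{k-1})$\\ \hline
GSKM, $\xi=-t\le0$ & $x_{k+1}=(x_k-\delta g_k)-\delta\sum_{l=2}^k t^{k+1-l}g_l$\\ \hline
PASKM, $\lambda=\gamma/(1-\omega)$ & $v_{k+1}=\omega v_k+(1-\omega)(y_k-\lambda g_k)$\\
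 & $y_{k+1}=\alpha v_{k+1}+(1-\alpha)(y_k-\delta g_k)$\\ \hline
\end{tabular}
\end{table}

Three parts of the analysis in \cite{MIN} become unnecessary.
\begin{itemize}
\item The three separate vector computations behind Theorems~3.14, 3.15 and~3.22 are replaced by Lemma~\ref{lem:avg}. For PASKM, the hypothesis $\gamma+3\omega\le2$ of \cite{MIN} forces $\lambda\le2$, so the method merely averages relaxed projections. No cross term between $v_k$ and $g_k$ has to be estimated, and it was this estimate that made the other two hypotheses necessary there.
\item The sorted residuals, the binomial formula (7), the rearrangement Lemma~3.2 and the matrix Lemmas~3.4 and~3.5 are replaced by ``mean $\le$ maximum $\le$ sum''.
\item The sequence Theorems~3.12 and~3.13, with their Jordan decompositions and parity cases, are replaced by direct inductions.
\end{itemize}
Some ingredients come from \cite{MIN}: comparing an iterate with a convex combination of projections, the recursion \eqref{eq:rec1} for $\xi\ge0$ and its telescoped form, and the potential function in Theorem~\ref{th:tuned}. We do not revisit the supplementary Theorems~3.16, 3.20 and~3.24 of \cite{MIN}, which give further Ces\`aro bounds and a feasibility certificate.

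\section{Main Results}\label{sec:main}

\subsection{Technical Tools}

\begin{lemma}[Hoffman \cite{Hoffman}]\label{lem:hoffman}
There is $L>0$ such that $d(x)\le L\|(Ax-b)^+\|$ for all $x\in\R^n$.
\end{lemma}

Fix such an $L$. The constants used in \cite{MIN} are
\[
\mu_1=\frac1{mL^2},\qquad
\mu_2=\min\Big\{1,\frac\beta m\lambda_{\max}(A^TA)\Big\},\qquad
h(\lambda)=1-\lambda(2-\lambda)\mu_1 .
\]
We abbreviate $h=h(\delta)=1-\eta\mu_1$.

\begin{lemma}\label{lem:sample}
Let $x\in\R^n$, $\bar x\in P$ and $g=g(x,\tau)$. Then
\begin{gather}
\langle g,x-\bar x\rangle\ge\|g\|^2,\label{eq:cut}\\
\mu_1d(x)^2\le\E\|g\|^2=2f(x)\le\mu_2d(x)^2.\label{eq:size}
\end{gather}
\end{lemma}
\begin{proof}
Given in Appendix 1.
\end{proof}

Taking $x\notin P$ shows that $\mu_1\le\mu_2\le1$. Hence $0\le h(\lambda)\le1$ on $[0,2]$, and $h<1$. For $p,q\ge0$ define
\[
w(p,q)=\sqrt{p^2-q(2p-q)\mu},\qquad\text{where }\mu=\mu_1\text{ if }q\le2p,\text{ and }\mu=\mu_2\text{ otherwise.}
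\]
The values we need are $w(p,\lambda p)=p\sqrt{h(\lambda)}$ for $0\le\lambda\le2$, and $w(0,q)=q\sqrt{\mu_2}$.

\begin{lemma}[Averaging inequality]\label{lem:avg}
Let $X_1,\dots,X_J$ be random points with finitely many values, and let $g_j=g(X_j,\tau_j)$, where the sample $\tau_j$ is independent of $X_j$. If $p_j,q_j\ge0$ and $\sum_jp_j=1$, then
\begin{equation}\label{eq:avg}
N\Big(\sum_j(p_jX_j-q_jg_j)\Big)\le\sum_jw(p_j,q_j)\,N(X_j).
\end{equation}
In particular, for $\lambda_j\in[0,2]$,
\begin{equation}\label{eq:avg2}
N\Big(\sum_jp_j(X_j-\lambda_jg_j)\Big)^2\le\sum_jp_j\,h(\lambda_j)\,N(X_j)^2.
\end{equation}
\end{lemma}
\begin{proof}
Given in Appendix 1.
\end{proof}

Terms with different $j$ may depend on each other in any way, and a term with $q_j=0$ needs no sample.

\subsection{Convergence Analysis of the GSKM Method}
Put $s=\sqrt h$ and $c=\delta\sqrt{\mu_2}$. The parameter range of \cite{MIN} is $Q=Q_1\cup Q_2$, where
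\[
Q_1=[0,1],\qquad Q_2=\{\xi\in(-1,0]:\ (1+\xi)s-\xi(1+c)<1\}.
\]

\begin{theorem}\label{th:pos}
Let $\xi\in Q_1$, and let $\rho\ge0\ge-\phi$ be the roots of $\theta^2-(1-\xi)h\theta-\xi h$. Then $\max\{h,\phi\}\le\rho<1$, and the GSKM iterates have the following properties.
\begin{enumerate}
\item For $k\ge0$, $\ \E[d(x_{k+1})^2]\le\rho^kd_0^2$ and $\E[f(x_{k+1})]\le\frac{\mu_2}2\rho^kd_0^2$.
\item If $h>0$, put $R_1=\frac{1+\phi}{\rho+\phi}$ and $R_2=\frac{1-\rho}{\rho+\phi}$. Then for $k\ge0$,
\[
\E[d(x_k)^2]\le\big(R_1\rho^k-R_2(-\phi)^k\big)d_0^2 .
\]
\item For $k\ge1$, the average $\tilde x_k=\frac1k\sum_{l=1}^kx_l$ satisfies
\[
\E[d(\tilde x_k)^2]\le\frac{d_0^2}{k(1-\rho)},\qquad
\E[f(\tilde x_k)]\le\frac{(1+\xi)d_0^2}{2k\delta(2-\delta)} .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Given in Appendix 2.
\end{proof}

\begin{remark}
This is \cite[Theorem 3.14]{MIN} with the factor $1+\phi$ removed from parts 1 and 3. Part 2 contains both parity cases of \cite{MIN}, because the other two constants there are $R_3=\rho R_1$ and $R_4=\phi R_2$. (If $h=0$, these constants are undefined and part 1 gives $x_k\in P$ for $k\ge2$.) We have corrected two misprints. The factor $1/k$ is missing from $\tilde x_k$ in \cite{MIN}. Also, the bound on $f$ in part 1 is printed for $x_k$ instead of $x_{k+1}$, and in that form it fails for $m=k=1$, $\xi=0$.
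\end{remark}

\begin{corollary}[\cite{DHN}]
After $k$ steps of SKM, the expected squared distance to $P$ is at most $h^kd_0^2$. This includes RK $(\beta=1)$ and MM $(\beta=m)$.
\end{corollary}
\begin{proof}
For $\xi=0$, GSKM is SKM and $\rho=h$.
\end{proof}

\begin{theorem}\label{th:neg}
Let $\xi=-t\in Q_2$. The roots of $(\theta-s)(\theta-t)-ct\theta$ satisfy $0\le\rho_1\le s\le\rho_2<1$. Put $S_k=\sum_{j=0}^{k-1}\rho_1^j\rho_2^{k-1-j}$. Then for $k\ge0$ the GSKM iterates satisfy
\[
N(x_{k+1})\le\big(\rho_2^k-(\rho_2-s)S_k\big)d_0\le\rho_2^kd_0,\qquad
\big(\E\|z_{k+1}-z_k\|^2\big)^{1/2}\le cs\,S_k\,d_0 .
\]
\end{theorem}
\begin{proof}
Given in Appendix 2.
\end{proof}

\begin{remark}
To a matrix $\left[\begin{smallmatrix}\Pi_1&\Pi_2\\ \Pi_3&\Pi_4\end{smallmatrix}\right]$ with $\Pi_3>0$ and eigenvalues $\rho_1<\rho_2$, the paper \cite{MIN} attaches the constants
\begin{equation}\label{eq:Gamma}
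\Gamma_1=\frac{\Pi_1-\rho_1}{\Pi_3},\qquad
\Gamma_2=\frac{\Pi_1-\rho_2}{\Pi_3},\qquad
\Gamma_3=\frac{\Pi_3}{\rho_2-\rho_1}.
\end{equation}
Its Theorem 3.15 uses $(\Pi_1,\Pi_2,\Pi_3,\Pi_4)=(s,t,cs,t+ct)$, and the eigenvalues are then our $\rho_1,\rho_2$. Since $S_k=(\rho_2^k-\rho_1^k)/(\rho_2-\rho_1)$, our two bounds equal
\[
\big(\Gamma_1\Gamma_3\rho_2^k-\Gamma_2\Gamma_3\rho_1^k\big)d_0
\qquad\text{and}\qquad
\Gamma_3\big(\rho_2^k-\rho_1^k\big)d_0 .
\]
These are exactly the bounds of that theorem. There they are asserted for the means $\E[d(x_{k+1})]$ and $\E\|z_{k+1}-z_k\|$, which are at most the root mean squares bounded here.
\end{remark}

\subsection{Convergence Analysis of the PASKM Method}
Following \cite{MIN}, define
\[
\Pi_1=\omega(1+\gamma),\qquad
\Pi_2=1-\omega+\gamma\mu_1(\gamma+3\omega-2),\qquad
\Pi=\begin{bmatrix}\Pi_1&\Pi_2\\ \alpha\Pi_1&\alpha\Pi_2+(1-\alpha)h\end{bmatrix}.
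\]
Then $\det\Pi=\omega(1+\gamma)(1-\alpha)h$, and the three hypotheses of \cite[Theorem 3.22]{MIN} read
\begin{equation}\label{eq:old}
\gamma+3\omega\le2,\qquad\det\Pi<1,\qquad\tr\Pi-\det\Pi<1 .
\end{equation}
The first of them already implies the assumptions of the next theorem.

\begin{theorem}\label{th:paskm}
Let $\omega<1$ and $\lambda=\gamma/(1-\omega)\le2$. The PASKM iterates have the following properties for $k\ge0$.
\begin{enumerate}
\item Put $\sigma=\alpha h(\lambda)+(1-\alpha)h$ and $r=\omega+(1-\omega)\sigma$. Then $\E[d(y_k)^2]\le r^kd_0^2$. Here $r<1$ whenever $\alpha<1$ or $0<\lambda<2$.
\item We have
\[
\E\begin{bmatrix}d(v_k)^2\\ d(y_k)^2\end{bmatrix}\le\Pi^k\begin{bmatrix}1\\1\end{bmatrix}d_0^2,
\qquad \E[f(y_k)]\le\frac{\mu_2}2\E[d(y_k)^2].
\]
Under \eqref{eq:old}, the eigenvalues of $\Pi$ satisfy $0\le\rho_1\le\rho_2<1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Given in Appendix 3.
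\end{proof}

\begin{remark}
Part 2 is \cite[Theorem 3.22]{MIN}. Indeed, in the notation \eqref{eq:Gamma}, $(\Gamma_2,1)^T$ and $(\Gamma_1,1)^T$ are eigenvectors for $\rho_1$ and $\rho_2$, so
\[
\Pi^k\begin{bmatrix}1\\1\end{bmatrix}
=\Gamma_3(\Gamma_1-1)\rho_1^k\begin{bmatrix}\Gamma_2\\1\end{bmatrix}
+\Gamma_3(1-\Gamma_2)\rho_2^k\begin{bmatrix}\Gamma_1\\1\end{bmatrix}.
\]
In \cite{MIN} this vector is printed with $1+\Gamma_2$ in place of $1-\Gamma_2$. This third misprint has to be corrected, because the printed bound is negative for large $k$ when $\Gamma_2<-1$. That happens under \eqref{eq:old} if $\mu_1<1$, $\alpha=\frac12$, $\gamma=\delta=1$ and $\omega>0$ is small.
\end{remark}

Part 1 also gives a range of negative $\xi$ for GSKM that does not depend on the data.

\begin{corollary}\label{cor:range}
If $-1<\xi\le0$ and $\delta(1-\xi)^2\le2(1+\xi)^2$, then the GSKM iterates satisfy
\[
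\E[d(x_{k+1})^2]\le\big(1-\tfrac12(1+\xi)\eta\mu_1\big)^kd_0^2\qquad(k\ge0).
\]
\end{corollary}
\begin{proof}
Let $t=-\xi$, and run PASKM with $\alpha=\frac{1-t}2$, $\omega=\frac{2t}{1+t}$ and $\gamma=\delta\frac{1+t}{1-t}$. Then $\lambda=\delta\big(\frac{1+t}{1-t}\big)^2\le2$, $\omega(1-\alpha)=t$ and $\alpha(\gamma-\delta)=t\delta$. Multiplying \eqref{eq:gap} by $\alpha$ gives
\[
y_{k+1}-x_{k+1}=t(y_k-x_k-\delta g_k)=t(x_{k+1}-x_k).
\]
So if PASKM starts at the GSKM point $z_1$ and uses the subsequent GSKM samples, its $k$th pair $(x_k,y_k)$ is the GSKM pair $(z_{k+1},x_{k+2})$. Apply part 1 conditionally on $z_1$. The claim follows from $N(z_1)^2\le hd_0^2$ and $1-r\ge(1-\omega)(1-\alpha)\eta\mu_1=\frac12(1-t)\eta\mu_1$.
\end{proof}

By contrast, $\xi\in Q_2$ forces $|\xi|<(1-h)/c\le2\sqrt{\mu_1}$. For $\delta\le8/9$, the corollary covers the values $\xi=-0.1$ and $\xi=-0.2$ used in the experiments of \cite{MIN}, on every consistent system. For deterministic convergence without a linear rate, a wider range is known \cite[Remark 5]{MFP}.

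The last linear rate in \cite{MIN} is its Theorem~3.23, which we state next. Its parameters may have $\lambda>2$, so we prove it directly from Lemma~\ref{lem:sample}. The gradient inequality for $f$ used in \cite{MIN} is not needed.

\begin{theorem}\label{th:tuned}
Let $\zeta>0$ satisfy $\zeta(1-\mu_1)^2<4\eta\mu_1$, and put
\[
\kappa=\zeta\mu_1,\qquad\gamma=\sqrt{\kappa\eta},\qquad
\alpha=\frac\eta{\eta+\gamma},\qquad
\omega=\frac{1+\kappa-2\gamma\mu_1}{1+\kappa\mu_1}.
\]
Then $0\le\omega<1$, and the PASKM iterates satisfy $\E[d(v_k)^2+\kappa\,d(x_k)^2]\le(1+\kappa)\omega^kd_0^2$ for $k\ge0$.
\end{theorem}
\begin{proof}
Given in Appendix 3.
\end{proof}

The proofs of the four theorems in \cite{MIN} establish convergence in the sense that the distance to $P$ tends to zero. Convergence to a point follows easily.

\begin{corollary}
The iterates converge almost surely to a point of $P$ for GSKM with $\xi\in Q\setminus\{1\}$, and for PASKM under \eqref{eq:old} or with the parameters of Theorem~\ref{th:tuned}.
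\end{corollary}
\begin{proof}
In each case $N$ decays geometrically along the points at which $g_k$ is evaluated. (For Theorem~\ref{th:tuned}, use $N(y_k)\le\alpha N(v_k)+(1-\alpha)N(x_k)$.) So almost surely their distance to $P$ tends to zero and, by \eqref{eq:size}, $\sum_k\|g_k\|<\infty$. For GSKM, the identity $z_{k+1}-z_k=-\xi(z_k-z_{k-1})-\delta g_{k+1}$ with $|\xi|<1$ gives $\sum_k\|z_{k+1}-z_k\|<\infty$, and $x_k-z_k\to0$. For PASKM, \eqref{eq:gap} gives $\sum_k\|v_k-x_k\|<\infty$, so the steps $x_{k+1}-x_k=\alpha(v_k-x_k)-\delta g_k$ are absolutely summable.
\end{proof}

For $\xi=1$, GSKM consists of two interleaved SKM runs, and the corollary applies to each run separately.

\section{Conclusion}\label{sec:concl}
Once the updates are written as in Table~\ref{tab:avg}, one averaging inequality gives the linear convergence of GSKM on all of $Q$, and of PASKM on a range containing \eqref{eq:old}. The sampling rule enters this inequality only through \eqref{eq:cut} and \eqref{eq:size}.

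\paragraph{Future Research}
We have not shown that memory speeds up SKM in the worst case. It would be interesting to identify classes of inequalities on which the gains observed in \cite{MIN} can be proved.

\section*{Appendix 1}

\paragraph{Proof of Lemma \ref{lem:sample}}
Since $a_{i^*}^T\bar x\le b_{i^*}$, we have $\langle g,x-\bar x\rangle\ge e_{i^*}(a_{i^*}^Tx-b_{i^*})=\|g\|^2$. Next, $\|g\|^2=\max_{i\in\tau}e_i^2$ lies between $\frac1\beta\sum_{i\in\tau}e_i^2$ and $\sum_{i\in\tau}e_i^2$. Each index belongs to $\tau$ with probability $\beta/m$, so with $e=(Ax-b)^+$,
\[
\frac1m\|e\|^2\le\E\|g\|^2\le\frac\beta m\|e\|^2 .
\]
Lemma~\ref{lem:hoffman} now gives the lower bound in \eqref{eq:size}. For the upper bound, $e_i\le|a_i^T(x-\PP(x))|$ implies both $\|e\|^2\le\lambda_{\max}(A^TA)\,d(x)^2$ and $\|g\|\le d(x)$. \qed

\paragraph{Proof of Lemma \ref{lem:avg}}
For fixed $x$ and $p,q\ge0$, expanding the square and using \eqref{eq:cut} gives
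\begin{equation}\label{eq:square}
\|p(x-\PP(x))-qg\|^2\le p^2d(x)^2-q(2p-q)\|g\|^2 .
\end{equation}
By \eqref{eq:size}, the right side has mean at most $w(p,q)^2d(x)^2$. Conditioning on $X_j$, we see that the vector $p_j(X_j-\PP(X_j))-q_jg_j$ has $L^2$ norm at most $w(p_j,q_j)N(X_j)$. The sum of these vectors is $\sum_j(p_jX_j-q_jg_j)$ minus the feasible point $\sum_jp_j\PP(X_j)$. So the triangle inequality in $L^2$ gives \eqref{eq:avg}. For \eqref{eq:avg2}, take $q_j=\lambda_jp_j$, square both sides and use the convexity of the square. \qed

\medskip
The case $(p,q)=(1,\delta)$ of \eqref{eq:square} gives the usual decrease along an SKM step:
\begin{equation}\label{eq:step}
d(x-\delta g)^2\le d(x)^2-\eta\|g\|^2 .
\end{equation}

\section*{Appendix 2}

\paragraph{Proof of Theorem \ref{th:pos}}
The quadratic equals $\xi h(h-1)\le0$ at $\theta=h$ and $1-h>0$ at $\theta=1$, so $h\le\rho<1$. Also $\rho-\phi=(1-\xi)h\ge0$.

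Let $G_k=N(x_k)^2$, so that $G_0=G_1=d_0^2$. By \eqref{eq:avg2} and the first row of Table~\ref{tab:avg},
\begin{equation}\label{eq:rec1}
G_{k+1}\le(1-\xi)h\,G_k+\xi h\,G_{k-1}\qquad(k\ge1).
\end{equation}
By induction, a sequence that satisfies \eqref{eq:rec1} with equality and dominates $G_k$ at two consecutive indices dominates it from then on. The sequence $\rho^{k-1}d_0^2$ does so at $k=1,2$, because $G_2\le hd_0^2$. With \eqref{eq:size}, this proves part 1. The sequence in part 2 also satisfies \eqref{eq:rec1} with equality, and it equals $d_0^2$ at $k=0,1$. This proves part 2.

The first bound of part 3 follows by summing part 1, since $N(\tilde x_k)^2\le\frac1k\sum_{l=1}^kG_l$ by \eqref{eq:avg2} with all $\lambda_j=0$. For the second, let $Z_l=N(z_l)^2$. In the same way $G_{l+1}\le(1-\xi)Z_l+\xi Z_{l-1}$, and hence $\sum_{l=2}^kG_l\le\xi Z_0+\sum_{l=1}^kZ_l$. By \eqref{eq:step},
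\[
2\eta\sum_{l=1}^k\E[f(x_l)]\le\sum_{l=1}^k(G_l-Z_l)\le G_1+\xi Z_0\le(1+\xi)d_0^2 .
\]
Divide by $2\eta k$ and use the convexity of $f$. \qed

\paragraph{Proof of Theorem \ref{th:neg}}
The quadratic equals $-cts\le0$ at $\theta=s$. At $\theta=1$ it equals $(1-s)(1-t)-ct$, which is positive by the definition of $Q_2$. So $\rho_1\le s\le\rho_2<1$. Both roots are nonnegative because their sum and product are.

By \eqref{eq:gskm}, $x_{k+1}=z_k+t(z_k-z_{k-1})$, and so $z_{k+1}-z_k=t(z_k-z_{k-1})-\delta g_{k+1}$. Since $z_1=z_0$,
\begin{equation}\label{eq:unroll}
z_k-z_{k-1}=-\delta\sum_{l=2}^kt^{k-l}g_l\qquad(k\ge1).
\end{equation}
This proves the second row of Table~\ref{tab:avg}. Apply \eqref{eq:avg} to that row, with $(X,p,q)=(x_k,1,\delta)$ for the first term and $(x_l,0,\delta t^{k+1-l})$ for the others:
\begin{equation}\label{eq:rec2}
N(x_{k+1})\le sN(x_k)+c\sum_{l=2}^kt^{k+1-l}N(x_l)\qquad(k\ge1).
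\end{equation}
(The condition $\xi\in Q_2$ says precisely that the total weight $s+ct+ct^2+\cdots$ is less than one.)

It remains to solve the corresponding equality. Define
\[
u_0=1,\qquad \bar u_k=c\sum_{l=1}^kt^{k-l}u_l,\qquad u_{k+1}=su_k+t\bar u_k\qquad(k\ge0).
\]
Induction on \eqref{eq:rec2} gives $N(x_{k+1})\le u_kd_0$. Then \eqref{eq:unroll}, \eqref{eq:size} and the triangle inequality give $(\E\|z_{k+1}-z_k\|^2)^{1/2}\le\bar u_kd_0$. Substituting the relations $u_{k+1}-su_k=t\bar u_k$ and $\bar u_{k+1}-t\bar u_k=cu_{k+1}$ into each other shows that both sequences satisfy
\[
U_{k+2}=(s+t+ct)U_{k+1}-st\,U_k=(\rho_1+\rho_2)U_{k+1}-\rho_1\rho_2U_k\qquad(k\ge0).
\]
So do $\rho_2^k$ and $S_k$. The initial values are $(u_0,u_1)=(1,s)$, $(\bar u_0,\bar u_1)=(0,cs)$ and $(S_0,S_1)=(0,1)$. Therefore $u_k=\rho_2^k-(\rho_2-s)S_k$ and $\bar u_k=csS_k$. \qed

\section*{Appendix 3}

\paragraph{Proof of Theorem \ref{th:paskm}}
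Let $V_k=N(v_k)^2$ and $Y_k=N(y_k)^2$, so that $V_0=Y_0=d_0^2$, and let $B=(1-\alpha)h$. By \eqref{eq:avg2} and the last two lines of Table~\ref{tab:avg},
\begin{equation}\label{eq:rec3}
V_{k+1}\le\omega V_k+(1-\omega)h(\lambda)Y_k,\qquad Y_{k+1}\le\alpha V_{k+1}+BY_k .
\end{equation}

For part 1, we show by induction that $Y_k\le r^kd_0^2$ and $\alpha V_k\le(1-B)r^kd_0^2$. Both hold for $k=0$, as $\alpha\le1-B$. If they hold for $k$, then \eqref{eq:rec3} and $\alpha h(\lambda)=\sigma-B$ give
\[
\alpha V_{k+1}\le\big(\omega(1-B)+(1-\omega)(\sigma-B)\big)r^kd_0^2=(r-B)r^kd_0^2 .
\]
Hence $Y_{k+1}\le r^{k+1}d_0^2$. Since $r\le1$, we have $r-B\le(1-B)r$, which completes the induction. If $\alpha<1$ or $0<\lambda<2$, then $\sigma<1$ and so $r<1$.

For part 2, note that $\omega\le\Pi_1$. Since $\lambda=\gamma+\omega\lambda\le\gamma+3\omega$, we also have
\[
0\le(1-\omega)h(\lambda)=1-\omega+\gamma\mu_1(\lambda-2)\le\Pi_2 .
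\]
Thus $\Pi$ has nonnegative entries, and \eqref{eq:rec3} implies $(V_{k+1},Y_{k+1})^T\le\Pi\,(V_k,Y_k)^T$. Iterating gives the first bound, and \eqref{eq:size} gives the second. The eigenvalues of $\Pi$ are real because its entries are nonnegative, and they are nonnegative because its trace and determinant are. The last two conditions in \eqref{eq:old} say that $\rho_1\rho_2<1$ and $(1-\rho_1)(1-\rho_2)>0$, so both eigenvalues are less than one. \qed

\paragraph{Proof of Theorem \ref{th:tuned}}
We have $\omega\ge0$ because $2\gamma\mu_1\le2\sqrt\kappa\le1+\kappa$. The inequality $\omega<1$ is equivalent to $\zeta(1-\mu_1)<2\gamma$, which after squaring is the hypothesis on $\zeta$.

Fix $k$, write $x,y,v,g$ for $x_k,y_k,v_k,g_k$, and let $u=\omega v+(1-\omega)y$. From $\alpha(v-y)=(1-\alpha)(y-x)$ we get $\gamma(u-y)=\omega\kappa(y-x)$. By \eqref{eq:cut} at the point $y$,
\[
2\langle g,y-x\rangle=2\langle g,y-\PP(x)\rangle-2\langle g,x-\PP(x)\rangle
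\ge2\|g\|^2-2\|g\|d(x)\ge\|g\|^2-d(x)^2 .
\]
Using \eqref{eq:cut} once more,
\[
2\gamma\langle g,u-\PP(u)\rangle
=2\gamma\langle g,y-\PP(u)\rangle+2\omega\kappa\langle g,y-x\rangle
\ge(2\gamma+\omega\kappa)\|g\|^2-\omega\kappa\,d(x)^2 .
\]
Now expand $d(v_{k+1})^2\le\|u-\PP(u)-\gamma g\|^2$ and use $d(u)^2\le\omega d(v)^2+(1-\omega)d(y)^2$. Adding $\kappa\,d(x_{k+1})^2\le\kappa\,d(y)^2-\gamma^2\|g\|^2$, which is \eqref{eq:step}, we obtain
\[
d(v_{k+1})^2+\kappa\,d(x_{k+1})^2\le\omega\big(d(v)^2+\kappa\,d(x)^2\big)
+(1-\omega+\kappa)d(y)^2-(2\gamma+\omega\kappa)\|g\|^2 .
\]
The definition of $\omega$ says that $1-\omega+\kappa=\mu_1(2\gamma+\omega\kappa)$. So by \eqref{eq:size}, the last two terms together have nonpositive mean. Taking expectations and iterating proves the theorem. \qed

\begin{thebibliography}{99}

\bibitem{SV}
T.~Strohmer and R.~Vershynin.
A randomized Kaczmarz algorithm with exponential convergence.
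\emph{J. Fourier Anal. Appl.}, 15(2):262--278, 2009.

\bibitem{LL}
D.~Leventhal and A.~S. Lewis.
Randomized methods for linear constraints: convergence rates and conditioning.
\emph{Math. Oper. Res.}, 35(3):641--654, 2010.

\bibitem{Agmon}
S.~Agmon.
The relaxation method for linear inequalities.
\emph{Canad. J. Math.}, 6:382--392, 1954.

\bibitem{MS}
T.~S. Motzkin and I.~J. Schoenberg.
The relaxation method for linear inequalities.
\emph{Canad. J. Math.}, 6:393--404, 1954.

\bibitem{DHN}
J.~A. De~Loera, J.~Haddock, and D.~Needell.
A sampling Kaczmarz--Motzkin algorithm for linear feasibility.
\emph{SIAM J. Sci. Comput.}, 39(5):S66--S87, 2017.

\bibitem{HM}
J.~Haddock and A.~Ma.
Greed works: an improved analysis of sampling Kaczmarz--Motzkin.
arXiv:1912.03544, 2019.

\bibitem{MIN}
M.~S. Morshed, M.~S. Islam, and M.~Noor-E-Alam.
Sampling Kaczmarz Motzkin method for linear feasibility problems: generalization \& acceleration.
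arXiv:2002.07321, 2020.

\bibitem{LR}
N.~Loizou and P.~Richt\'arik.
Momentum and stochastic momentum for stochastic gradient, Newton, proximal point and subspace descent methods.
arXiv:1712.09677, 2017.

\bibitem{MN}
M.~S. Morshed and M.~Noor-E-Alam.
Heavy ball momentum induced sampling Kaczmarz Motzkin methods for linear feasibility problems.
arXiv:2009.08251, 2020.

\bibitem{CG}
P.~L. Combettes and L.~E. Glaudin.
Quasinonexpansive iterations on the affine hull of orbits: from Mann's mean value algorithm to inertial methods.
arXiv:1704.03563, 2017.

\bibitem{MFP}
J.~J. Maul\'en, I.~Fierro, and J.~Peypouquet.
Inertial Krasnoselskii--Mann iterations.
arXiv:2210.03791, 2022.

\bibitem{SO}
C.-W. Shu and S.~Osher.
Efficient implementation of essentially non-oscillatory shock-capturing schemes.
\emph{J. Comput. Phys.}, 77(2):439--471, 1988.

\bibitem{HRS}
W.~Hundsdorfer, S.~J. Ruuth, and R.~J. Spiteri.
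Monotonicity-preserving linear multistep methods.
\emph{SIAM J. Numer. Anal.}, 41(2):605--623, 2003.

\bibitem{SRBA}
D.~Scieur, V.~Roulet, F.~Bach, and A.~d'Aspremont.
Integration methods and accelerated optimization algorithms.
arXiv:1702.06751, 2017.

\bibitem{AST}
A.~d'Aspremont, D.~Scieur, and A.~Taylor.
Acceleration methods.
arXiv:2101.09545, 2021.

\bibitem{Hoffman}
A.~J. Hoffman.
On approximate solutions of systems of linear inequalities.
\emph{J. Res. Nat. Bur. Standards}, 49(4):263--265, 1952.

\end{thebibliography}

\end{document}
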